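# Beyond Two Hidden Layers: A Strict Depth Hierarchy for Norm-Bounded ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized neural networks are controlled by the size of their weights rather than by the number of their neurons. The limits of ReLU networks with $L$ hidden layers, arbitrary width and bounded path norm form a Banach space $\mathcal W_L$. It is known that $\mathcal W_1\neq\mathcal W_2$, but whether any further layer enlarges the space has remained open. We prove that every layer does, in every dimension $d\ge2$. For each $L$, there is a function in $\mathcal W_{L+1}$ whose approximation with $L$ hidden layers forces the path norm to grow polynomially in the inverse accuracy. In the plane, we show that the Hölder smoothness needed to guarantee membership in $\mathcal W_L$ is $2+\Theta(2^{-L})$, and that the entropy exponent of the unit ball is $1-\Theta(2^{-L})$. The constructive half of the proof iterates the localization of deep nets on cubic partitions. The other half shows that a deep net is locally shallow, up to a remainder of small Dirichlet energy.

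**Index Terms:** deep nets, depth separation, path norm, localized approximation, covering numbers, Barron space.

## 1 Introduction

Explanations of the success of deep learning usually compare two quantities: the accuracy that a class of networks can reach, and the capacity it needs to reach it. In their study of Q-learning, Lin, Li, Tang, Wang and Zhou [1] identify locality as the source of the advantage of depth. A second hidden layer lets a network reproduce functions that are piecewise constant and spatially sparse on a cubic partition. The covering numbers, estimated through the number of parameters, hardly change.

Networks used in practice often have more parameters than samples, and their capacity is then governed by a norm of the weights [3]. In this regime neurons are free, but the steep ramps that isolate a small cube are expensive. It is therefore unclear how much can be gained from locality, and whether the gain continues after the second layer.

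A recent theorem makes the question more pressing. Two hidden layers represent every continuous piecewise linear function exactly [9], [10]. When neither neurons nor weights are counted, the depth hierarchy thus collapses. This paper shows that it never collapses when weights are counted.

### 1.1 Problem formulation

Let $\sigma(t)=\max\{t,0\}$ and $\mathbb I^d=[0,1]^d$. For a set $\mathcal A$ of functions, let $\operatorname{aco}\mathcal A$ be the set of finite sums $\sum_i a_ig_i$ with $g_i\in\mathcal A$ and $\sum_i|a_i|\le1$. Define classes of functions on $\mathbb R^d$ by

$$
\mathcal F_0=\{w\cdot x+b:\|w\|_1+|b|\le1\},\qquad 
\mathcal F_{L+1}=\operatorname{aco}\{\sigma(g):g\in\mathcal F_L\}.
$$

The *path norm* of a network is the sum, over all paths from an input or a bias to the output, of the absolute product of the weights on the path. By the homogeneity of $\sigma$, $\mathcal F_L$ consists of the networks with $L$ hidden layers, arbitrary widths and path norm at most one.

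Let $\mathcal B_L$ be the closure of $\mathcal F_L$ in $C(\mathbb I^d)$, and put

$$
\|f\|_{\mathcal W_L}=\inf\{K>0:f\in K\mathcal B_L\},\qquad \mathcal W_L=\{f:\|f\|_{\mathcal W_L}<\infty\}.
$$

These are the tree-like spaces of E and Wojtowytsch [4]; see also Barron and Klusowski [5]. The first of them, $\mathcal W_1$, is the Barron space. The identity $g=\sigma(g)-\sigma(-g)$ gives

$$
\|f\|_{\mathcal W_{L+1}}\le2\|f\|_{\mathcal W_L},\tag{1}
$$

so the spaces are nested.

The first inclusion is strict for $d\ge2$ [6], [7]. The comparison of higher depths is described as unresolved in the survey [8]. To our knowledge, it has not been decided for any $L\ge2$ in any dimension $d\ge2$. We address three questions.

$\diamond$ **Question 1.** Is $\mathcal W_{L+1}$ strictly larger than $\mathcal W_L$ for every $L$?

$\diamond$ **Question 2.** How many layers are needed to represent all functions of a given smoothness with finite norm?

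$\diamond$ **Question 3.** At a fixed norm, how does an additional layer change the capacity and the rate of learning?

### 1.2 Our contributions

The results involve two thresholds,

$$
\underline r_L=2+\frac{2}{5\cdot2^L-6},\qquad \overline r_L=2+\frac{2}{3\cdot2^L-2}.
$$

They agree at $L=1$, and for every $L\ge1$ they interlace:

$$
2<\overline r_{L+1}<\underline r_L\le\overline r_L\le5/2.\tag{2}
$$

$\bullet$ *Capacity at every depth:* In the plane, the logarithm of the $\varepsilon$-covering number of $\mathcal B_L$ is at most $\varepsilon^{-2/\underline r_L-o(1)}$. The exponent is less than one at every finite depth.

$\bullet$ *Representation by iterated localization:* Every function on $\mathbb I^2$ with Hölder smoothness greater than $\overline r_L$ belongs to $\mathcal W_L$. Each layer localizes at a new scale and roughly halves the smoothness required in excess of two.

$\bullet$ *A strict hierarchy:* Together with (2), these results give $\mathcal W_L\subsetneq\mathcal W_{L+1}$ for all $L\ge1$ and $d\ge2$. The separation persists under approximation in $L^1$.

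$\bullet$ *Depth and sample size:* In the plane, we determine to within one layer the depth needed for any smoothness between two and three. We also show that each additional layer makes the minimax rate of regression over $\mathcal B_L$ polynomially slower.

### 1.3 Organization

Section 2 reviews earlier work. Section 3 bounds the capacity of $\mathcal B_L$, and Section 4 studies its expressive power. Section 5 combines the two, and Section 6 returns to Questions 1–3. The proofs are in the supplementary material that follows.

## 2 Related Work

Most depth separations count neurons. Telgarsky [11] uses oscillating functions, and Eldan and Shamir [12] separate one hidden layer from two in high dimension. For networks of unlimited width, Ongie et al. [6] and E and Wojtowytsch [7] showed that certain piecewise linear functions, such as a pyramid, have infinite norm with one hidden layer. Parkinson et al. [13] separated the same two depths in sample complexity.

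These results do not reach $\mathcal W_2$ versus $\mathcal W_3$. Indeed, by [9] every finite ReLU network belongs to $\mathcal W_2$, so no finite network can separate the higher spaces. Our separating functions are twice continuously differentiable, and their difficulty comes from infinitely many scales. We work in fixed dimension and obtain polynomial gaps, so the barriers of Vardi and Shamir [14] to superpolynomial separations do not apply.

The capacity of $\mathcal B_1$ is well understood. Its entropy exponent is $2d/(d+3)$ [15], [16], which equals $4/5$ in the plane. For deeper nets, sampling and Rademacher bounds [5], [17] give the exponent $2$ in $L^2$. Writing a network as a difference of convex functions and applying Bronshtein's theorem [18] gives $d/2$. Neither exponent depends on $L$, so neither distinguishes two depths.

On the constructive side, smoothness above $(d+3)/2$ suffices for $\mathcal W_1$ [19], [20]. Jiao, Wang and Yang [21] approximate Hölder functions by deep nets whose norm grows with the accuracy. The case $L=1$ of Theorems 1 and 2 below is therefore known. We include short proofs because it starts both inductions.

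The idea we take from [1], which goes back to Chui, Li and Mhaskar [2], is that one additional layer can combine univariate profiles into a function localized on cubes. Our use of it differs in two respects. We apply it recursively, letting a piecewise constant function built by the earlier layers choose the amplitude on each cube. We also share the profiles among all cubes, which keeps the norm small.

Several other tools are borrowed. A coarse and a fine grid are also used by Yarotsky [22], there to save parameters. Our covering argument uses Maurey's sampling lemma [23] and the usual chaining for convex hulls [24]. The integration by parts in (9) is a real analogue of a device of Błocki [25] for the complex Monge–Ampère operator.

## 3 Capacity of Norm-Bounded Deep Nets

In Sections 3 and 4 we take $d=2$, except in Lemma 1. Let $H(\varepsilon,\mathcal K)$ be the logarithm of the least number of balls of radius $\varepsilon$ in $C(\mathbb I^2)$ that cover $\mathcal K$. We write $\|\cdot\|_{H^s}$ for the usual $L^2$ Sobolev norm.

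### 3.1 Local structure of deep nets

Let $\mathcal C$ be the set of convex, 1-Lipschitz, piecewise linear functions $u$ on $\mathbb R^d$ with finitely many pieces and $|u(0)|\le1$. We begin with a quantitative form of a familiar decomposition [26].

**Lemma 1:** For all $d\ge1$ and $L\ge0$, $\mathcal F_L\subset\mathcal C-\mathcal C$.

We next define a class of locally shallow functions. Let $h=1/N$ with $N\in\mathbb N$. For $k\in\{0,\dots,N\}^2$, put

$$
S_k=hk+[-h,h]^2,\qquad T_kx=\frac{x-hk}{2h}+\Big(\frac12,\frac12\Big),\qquad \chi_k(x)=\prod_{i=1}^2\sigma\Big(1-\Big|\frac{x_i}h-k_i\Big|\Big).
$$

The map $T_k$ sends $S_k$ onto $\mathbb I^2$. The function $\chi_k$ is supported in $S_k$, and $\sum_k\chi_k=1$ on $\mathbb I^2$. Let $\mathcal V_h$ consist of the functions

$$
\sum_k\chi_k\cdot\big(\ell_k+\mu_k\,g_k\circ T_k\big),\tag{3}
$$

where $g_k\in\mathcal F_1$, $\mu_k\ge0$, $\sum_k\mu_k\le1$, and $\ell_k$ is affine with $|\ell_k|\le1$ on $S_k$. This class is convex and symmetric.

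**Proposition 1:** There is an absolute constant $C_1\ge1$ with the following property. For every $h=1/N$, each $f\in\mathcal C-\mathcal C$ can be written on $\mathbb I^2$ as

$$
f=V+E,\qquad V\in C_1\mathcal V_h,\qquad \|E\|_{H^1(\mathbb I^2)}\le C_1h.
$$

The two parts behave well under the convex combinations taken by the next layer. The first part stays in a fixed convex class. The second is small in a Hilbert space, where convex combinations can be shortened by random sampling.

### 3.2 Covering numbers

Applying Proposition 1 once per layer gives our first theorem.

**Theorem 1:** Let $d=2$, $L\ge1$ and

$$
\alpha>\frac2{\underline r_L}=1-\frac1{5\cdot2^L-5}.
$$

Then $H(\varepsilon,\mathcal B_L)\le C\varepsilon^{-\alpha}$ for all $0<\varepsilon\le1$, where $C$ depends only on $L$ and $\alpha$.

Bounded Lipschitz convex functions in the plane have entropy exponent one [18]. Theorem 1 shows that every finite depth falls short of that capacity by a power of $\varepsilon$.

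## 4 Deep Nets in Representing Smooth Functions

### 4.1 Localization by one additional layer

The localizing operation is a product of three factors. Its cost is the sum of their norms.

**Lemma 2:** If $g_1,g_2,g_3\in\mathcal W_L$ are bounded by one on $\mathbb I^2$, then

$$
\|g_1g_2g_3\|_{\mathcal W_{L+1}}\le C\Big(1+\sum_{i=1}^3\|g_i\|_{\mathcal W_L}\Big)
$$

for an absolute constant $C$.

Let $B$ be the cardinal cubic B-spline. It is nonnegative, is supported on $[0,4]$, and has bounded weak derivatives up to order three. Its integer translates sum to one. For real $N\ge1$, define

$$
\mathcal S_N=\Big\{\sum_{k\in\mathbb Z^2}c_kB(Nx_1-k_1)B(Nx_2-k_2):|c_k|\le1\Big\},\qquad M_L(N)=\sup_{f\in\mathcal S_N}\|f\|_{\mathcal W_L}.
$$

Thus $M_L(N)$ is the norm needed to store an arbitrary pattern at resolution $1/N$.

**Proposition 2:** We have $M_1(N)\le CN^{5/2}$ with an absolute constant $C$. For $L\ge1$ and every integer $R$ with $3\le R\le N$,

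$$
M_{L+1}(N)\le C_LR\big(M_L(N/R)+N^2\big),\tag{4}
$$

where $C_L$ depends only on $L$.

To obtain (4), we group the fine cells into cubes of $R\times R$ cells and write the pattern as a combination of products $\Gamma(x)P(x_1)P'(x_2)$. The profiles $P$ and $P'$ are the same on all cubes of a separated family, and they cost $O(N^2)$. The gate $\Gamma$ is constant on each cube of the family. It is itself a pattern at the coarser resolution, so the preceding $L$ layers can supply it.

### 4.2 Representation capability of deep nets

For $2<r<3$, let $Lip^r$ be the space of twice continuously differentiable functions on $\mathbb I^2$ whose second derivatives are Hölder continuous of order $r-2$, with its usual norm.

**Theorem 2:** Let $d=2$, $L\ge1$ and $\overline r_L<r<3$. Then every $f\in Lip^r$ satisfies

$$
\|f\|_{\mathcal W_L}\le C\|f\|_{Lip^r},
$$

where $C$ depends only on $L$ and $r$.

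Such a function can therefore be approximated arbitrarily well with both the depth and the path norm held fixed.

## 5 Power of Depth under a Norm Constraint

### 5.1 A strict hierarchy

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^2$. For $2<r<3$ and independent uniform signs $\xi=(\xi_{j,k})$, define

$$
f_\xi(x)=\sum_{j=0}^\infty2^{-jr}\sum_{k\in\{0,\dots,2^j-1\}^2}\xi_{j,k}\,\phi\big(2^j(x_1,x_2)-k\big),\qquad x\in\mathbb I^d.\tag{5}
$$

The following is our main result.

**Theorem 3:** Let $d\ge2$ and $L\ge1$.

(i) If $\overline r_{L+1}<r<3$, then $f_\xi\in\mathcal W_{L+1}$ for every $\xi$.

(ii) If $2<r<\underline r_L$ and $0<\kappa<\underline r_L/r-1$, then for almost every $\xi$ there is $\varepsilon_*>0$ such that

$$
g\in\mathcal W_L,\quad\|f_\xi-g\|_{L^1(\mathbb I^d)}\le\varepsilon\quad\Longrightarrow\quad\|g\|_{\mathcal W_L}\ge\varepsilon^{-\kappa}
$$

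for all $0<\varepsilon\le\varepsilon_*$. In particular, $f_\xi\notin\mathcal W_L$.

Consequently,

$$
\mathcal W_1\subsetneq\mathcal W_2\subsetneq\mathcal W_3\subsetneq\cdots.
$$

The condition $d\ge2$ is necessary. For $d=1$ the spaces $\mathcal W_L$, $L\ge1$, coincide by an elementary argument recalled in Part D below.

The theorem also applies to finite networks. For every $K$, some network with $L+1$ hidden layers and path norm at most one has no representation with $L$ hidden layers and path norm at most $K$. Otherwise, taking closures would give $\mathcal B_{L+1}\subset K\mathcal B_L$. Hence no conversion to two hidden layers, including those of [9], [10], can preserve the path norm up to a factor depending only on depth and dimension.

### 5.2 Depth, capacity and sample size

The first corollary converts the thresholds into a number of layers.

**Corollary 1:** For $0<\eta<1$, let $L(\eta)$ be the least $L\ge1$ such that $Lip^{2+\eta}\subset\mathcal W_L$ on $\mathbb I^2$. Then

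$$
\log_2\frac{2/\eta+6}{5}\le L(\eta)\le\Big\lfloor\log_2\frac{2/\eta+2}{3}\Big\rfloor+1.
$$

At most two integers satisfy these inequalities. For example, $L(0.1)=3$ and $L(0.05)=4$.

For the second corollary, let $d=2$ and define the entropy exponent

$$
\alpha_L=\limsup_{\varepsilon\to0}\frac{\log H(\varepsilon,\mathcal B_L)}{\log(1/\varepsilon)}.
$$

Let $\mathcal R_m(L)$ be the minimax squared $L^2$ risk of estimating $f\in\mathcal B_L$ from $m$ independent samples with uniform design and standard Gaussian noise.

**Corollary 2:** For every $L\ge1$,

$$
1-\frac1{3\cdot2^L-1}\le\alpha_L\le1-\frac1{5\cdot2^L-5}<\alpha_{L+1}.
$$

Moreover, if $2<r'<\underline r_L$ and $\overline r_L<r''<3$, then

$$
c\,m^{-r''/(r''+1)}\le\mathcal R_m(L)\le C\,m^{-r'/(r'+1)},
$$

where $c,C>0$ do not depend on $m$. In particular, $\mathcal R_m(L+1)/\mathcal R_m(L)$ grows at least like a positive power of $m$.

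**Table 1.** Thresholds and entropy exponents in the plane.

| Hidden layers $L$ | $\underline r_L$ | $\overline r_L$ | Range of $\alpha_L$ |
|---|---|---|---|
| 1 | $5/2$ | $5/2$ | $4/5$ (known) |
| 2 | $2+1/7$ | $2+1/5$ | $[10/11,\ 14/15]$ |
| 3 | $2+1/17$ | $2+1/11$ | $[22/23,\ 34/35]$ |
| 4 | $2+1/37$ | $2+1/23$ | $[46/47,\ 74/75]$ |

## 6 Conclusion

Localization on cubes can be repeated at every layer. Under a path norm constraint, each repetition gives something that no increase in width can replace.

$\diamond$ **Answer to Question 1.** Yes, for every $L\ge1$, exactly when $d\ge2$ (Theorem 3).

$\diamond$ **Answer to Question 2.** In the plane, smoothness $2+\eta$ requires $\log_2(1/\eta)+O(1)$ hidden layers. Corollary 1 gives the number to within one.

$\diamond$ **Answer to Question 3.** In the plane, each layer strictly increases the entropy exponent and slows the minimax rate. The gap $1-\alpha_L$ is of order $2^{-L}$ (Corollary 2).

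Two questions are left open. We do not determine the exact value of $\alpha_L$ for $L\ge2$. We also do not settle the hierarchy for the sum of squared weights, a different cost that our constructions are not shown to keep bounded.

## Supplementary Material: Proofs

We write $X\lesssim Y$ for $X\le CY$. The constant may depend on the depth, on $\phi$ and on fixed exponents, but not on the scales or on the function being approximated.

By induction, $\mathcal B_L$ contains the constant $1$, and its members are 1-Lipschitz and bounded by one on the cube. The set $\mathcal B_L$ is closed, convex and symmetric, and $\sigma(\mathcal B_L)\subset\mathcal B_{L+1}$. By closedness and convexity, the triangle inequality for $\|\cdot\|_{\mathcal W_L}$ extends to integrals and to uniformly convergent series.

### A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** We have $\mathcal F_0\subset\mathcal C$ and $0\in\mathcal C$. If $u,v\in\mathcal C$, then $\max\{u,v\}\in\mathcal C$ and $\sigma(u-v)=\max\{u,v\}-v$. Since $\mathcal C-\mathcal C$ is convex and symmetric, the claim follows by induction. $\square$

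**Proof of Proposition 1.** It suffices to decompose one function $u\in\mathcal C$. Put $Q_k=hk+[-2h,2h]^2$. These squares lie in $[-2,3]^2$, and each point is interior to at most 16 of them.

*Step 1: a shallow net on each square.* Let $Z_k$ consist of the corners of $Q_k$ and the breakpoints of $u$ on $\partial Q_k$. Let $v_k$ be the function on $Q_k$ whose graph is the lower boundary of

$$
\operatorname{conv}\{(z,u(z)):z\in Z_k\}.
$$

Then $v_k$ is convex and piecewise linear. Convexity of $u$ gives $v_k\ge u$. Equality holds on $\partial Q_k$, because $u$ is affine between consecutive points of $Z_k$.

The cells on which $v_k$ is affine have all their vertices on $\partial Q_k$. Each interior edge $e$ is therefore a whole chord of $Q_k$. Across it, the gradient jumps by $c_e\omega_e$, where $c_e>0$ and $\omega_e$ is a unit normal. Subtracting one ReLU for each chord removes all jumps. Hence, on $Q_k$,

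$$
v_k(x)=\text{an affine function}+\sum_ec_e\,\sigma\big(\omega_e\cdot(x-x_e)\big),\tag{6}
$$

where $x_e$ is any point of $e$.

*Step 2: the size of the weights.* Consider a horizontal segment crossing $Q_k$. On it, the convex functions $v_k\ge u$ have the same endpoint values. The total increase of the slope of $v_k$ is therefore at most that of $u$. The same holds on vertical segments.

Integrating over both families of segments compares the distributional Laplacians:

$$
\sum_ec_e|e|=\Delta v_k(\operatorname{int}Q_k)\le\Delta u(\operatorname{int}Q_k),
$$

where $|e|$ is the length of $e$. The slope of $u$ increases by at most 2 along any line, so $\Delta u((-2,3)^2)\le20$. Thus

$$
\sum_k\sum_ec_e|e|\le320.\tag{7}
$$

A term of (6) whose chord misses $S_k$ is affine on $S_k$. If the chord meets $S_k$, then $|e|\ge2h$, and we may choose $x_e\in S_k$. In that case

$$
\sigma\big(\omega_e\cdot(x-x_e)\big)=2h\,\sigma\big(\omega_e\cdot T_kx-\omega_e\cdot T_kx_e\big),
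$$

and $\|\omega_e\|_1+|\omega_e\cdot T_kx_e|\le3$. It follows that $v_k=\ell_k+\mu_kg_k\circ T_k$ on $S_k$, with $\ell_k$ affine, $g_k\in\mathcal F_1$ and

$$
\mu_k=6h\sum_{e\cap S_k\ne\emptyset}c_e.
$$

By (7), $\sum_k\mu_k\le960$. Since $|v_k|\le\max_{[-2,3]^2}|u|$, the functions $\ell_k$ are bounded on $S_k$ by an absolute constant. Therefore $V=\sum_k\chi_kv_k$ belongs to $C\mathcal V_h$.

*Step 3: the energy of the remainder.* Let $E_k=v_k-u\ge0$ on $Q_k$, extended by zero. We claim that

$$
\sum_k\int|\nabla E_k|^2\le128\pi h^2.\tag{8}
$$

For $\tau>0$, the function $\sigma(E_k-\tau)$ has compact support in $\operatorname{int}Q_k$. The sum $u+\sigma(E_k-\tau)$ equals $\max\{u,v_k-\tau\}$ on $Q_k$. It equals $u$ near $\partial Q_k$ and outside $Q_k$. It is thus locally convex everywhere, and hence convex on $\mathbb R^2$.

Convolve $u$ and all the functions $\sigma(E_k-\tau)$ with one nonnegative smooth mollifier of sufficiently small support. Call the results $\tilde u$ and $\tilde E_k$. Then $\tilde E_k\ge0$ has compact support in $\operatorname{int}Q_k$, and both $\tilde u$ and $w_k=\tilde u+\tilde E_k$ are smooth and convex.

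Consider the cofactor matrix

$$
A=\begin{pmatrix}\partial_{22}\tilde u&-\partial_{12}\tilde u\\-\partial_{12}\tilde u&\partial_{11}\tilde u\end{pmatrix},
$$

and write $A:M=\operatorname{tr}(AM)$. The matrix $A$ is positive semidefinite, with $\operatorname{tr}A=\Delta\tilde u$ and $A:D^2\tilde u=2\det D^2\tilde u$. Its rows are divergence free, so $A:D^2g=\operatorname{div}(A\nabla g)$ for smooth $g$.

Put $\psi(x)=4h^2-|x-hk|^2/2$. Then $0\le\psi\le4h^2$ on $Q_k$ and $D^2\psi=-I$. Integrating by parts over $Q_k$, we obtain

$$
\begin{aligned}
\int|\nabla\tilde E_k|^2
&=\int\tilde E_k(\Delta\tilde u-\Delta w_k)\le\int\tilde E_k\,\Delta\tilde u\\
&=-\int\tilde E_k\,A:D^2\psi=-\int\psi\,A:D^2\tilde E_k\\
&=\int\psi\,\big(A:D^2\tilde u-A:D^2w_k\big)\le8h^2\int_{Q_k}\det D^2\tilde u.
\end{aligned}\tag{9}
$$

The last step uses $A:D^2w_k\ge0$, which holds because both matrices are positive semidefinite.

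The gradient of the convex function $\tilde u$ is injective on the set where $\det D^2\tilde u>0$, and it takes values in the unit disk. A change of variables gives $\int_{\mathbb R^2}\det D^2\tilde u\le\pi$. Now sum (9) over $k$, remove the mollifier, and let $\tau\to0$. This proves (8).

Finally, $u=V+E$ on $\mathbb I^2$, where $E=-\sum_k\chi_kE_k$. The supports of the $\chi_k$ have bounded overlap, and $|\nabla\chi_k|\lesssim1/h$. Since $E_k$ vanishes on $\partial Q_k$, Poincaré's inequality and (8) give

$$
\|E\|_{H^1}^2\lesssim\sum_k\big(\|\nabla E_k\|_{L^2}^2+h^{-2}\|E_k\|_{L^2}^2\big)\lesssim\sum_k\|\nabla E_k\|_{L^2}^2\lesssim h^2.\qquad\square
$$

### B. Proof of Theorem 1

Let $H_p$ denote the analogue of $H$ in $L^p(\mathbb I^2)$, where $2\le p<\infty$. We use the theorem of Birman and Solomjak [27]: the unit ball $\mathcal U$ of $H^1(\mathbb I^2)$ satisfies

$$
H_p(\varepsilon,\mathcal U)\le C_p\varepsilon^{-2}\qquad(\varepsilon>0).\tag{10}
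$$

It suffices to estimate $H_p$ for all finite $p$. Indeed, suppose $f,g\in\mathcal F_L$ and $\|f-g\|_\infty=s\le2$. Since $f-g$ is 2-Lipschitz, $|f-g|\ge s/2$ on a set of area at least $\pi s^2/64$. Consequently,

$$
H(\varepsilon,\mathcal F_L)\le H_p(c\,\varepsilon^{1+2/p},\mathcal F_L)\tag{11}
$$

for some $c>0$. We also use the fact that the centers of a cover can be moved into the covered set by doubling the radius.

**Lemma 3:** Let $\mathcal D$ be a finite set of functions with $H^1$ norms at most $\rho$, where $\rho>0$. If $\Lambda\ge\log(2|\mathcal D|+1)$, then

$$
H_p(\varepsilon,\operatorname{aco}\mathcal D)\lesssim\Lambda+\rho\sqrt\Lambda/\varepsilon.
$$

*Proof.* Each $f\in\operatorname{aco}\mathcal D$ is the mean of a random element of $\mathcal D\cup(-\mathcal D)\cup\{0\}$. The average of $K$ independent copies has expected squared $H^1$ distance at most $\rho^2/K$ from $f$. Thus at most $e^{K\Lambda}$ translates of $\rho K^{-1/2}\mathcal U$ cover $\operatorname{aco}\mathcal D$. By (10),

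$$
H_p(\varepsilon,\operatorname{aco}\mathcal D)\le K\Lambda+C_p\frac{\rho^2}{K\varepsilon^2}.
$$

Take $K=\lceil\rho/(\varepsilon\sqrt\Lambda)\rceil$. $\square$

**Lemma 4:** Let $0<\alpha<1$, and suppose that $\mathcal A\subset\mathcal C-\mathcal C$ satisfies $H(s,\mathcal A)\lesssim s^{-\alpha}$ for $0<s\le1$. Let $0<\varepsilon\le\delta\le1$, and let $\mathcal A_0\subset\mathcal A$ be a uniform $\delta$-net with $\log|\mathcal A_0|\lesssim\delta^{-\alpha}$. Then, for every $\eta>0$,

$$
H_p(3\varepsilon,\operatorname{aco}\mathcal A)\le H_p(\varepsilon,\operatorname{aco}\mathcal A_0)+C\,\delta^{(1-\alpha)/2}\varepsilon^{-1-\eta},
$$

where $C$ does not depend on $\varepsilon$ or $\delta$.

*Proof.* Let $w$ be a difference of two members of $\mathcal C-\mathcal C$. On any coordinate line, $|w'|\le4$ and the total variation of $w'$ is at most 8. Hence

$$
\int_0^1(w')^2=[ww']_0^1-\int_{(0,1)}w\,dw'\le16\|w\|_\infty.
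$$

Integrating over horizontal and vertical lines gives

$$
\|w\|_{H^1}^2\le\|w\|_\infty^2+32\|w\|_\infty.\tag{12}
$$

Put $\delta_j=2^{-j}\delta$, and let $J\ge1$ be the least index with $\delta_J\le\varepsilon$. Then $\delta_J\ge\varepsilon/2$ and $J\lesssim\log(2/\varepsilon)$. For $1\le j\le J$, choose a $\delta_j$-net $\mathcal A_j\subset\mathcal A$ with $\log|\mathcal A_j|\lesssim\delta_j^{-\alpha}$. Let $\pi_jg$ be a nearest point to $g$ in $\mathcal A_j$, and set

$$
\mathcal D_j=\{\pi_jg-\pi_{j-1}g:g\in\mathcal A\}.
$$

Then $\log|\mathcal D_j|\lesssim\delta_j^{-\alpha}$. Members of $\mathcal D_j$ are bounded by $3\delta_j$, so by (12) their $H^1$ norms are $O(\sqrt{\delta_j})$. Lemma 3 yields

$$
H_p(\varepsilon/J,\operatorname{aco}\mathcal D_j)\lesssim\delta_j^{-\alpha}+J\delta_j^{(1-\alpha)/2}/\varepsilon\lesssim J\delta^{(1-\alpha)/2}/\varepsilon.
$$

The second inequality uses $\delta_j^{-(1+\alpha)/2}\le2/\varepsilon$.

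Every member of $\operatorname{aco}\mathcal A$ is within uniform distance $\varepsilon$ of $\operatorname{aco}\mathcal A_0+\sum_{j=1}^J\operatorname{aco}\mathcal D_j$. Add the entropies of the summands and use $J^2\lesssim\varepsilon^{-\eta}$. $\square$

**Proof of Theorem 1.** Taking closures does not change covering numbers by closed balls, so we work with $\mathcal F_L$. Put $t_L=5\cdot2^L-5$. Then $t_1=5$ and $t_{L+1}=2t_L+5$.

*Step 1: one hidden layer.* By homogeneity, $\mathcal F_1=\operatorname{aco}\mathcal A$, where

$$
\mathcal A=\{\sigma(w\cdot x+b):\|w\|_1+|b|=1\}.
$$

This two-parameter family has $\delta$-nets $\mathcal A_0$ with $O(\delta^{-2})$ elements. Lemma 4 therefore applies with any $\alpha\in(0,1)$. Covering the $\ell_1$ ball of coefficients gives $H_p(\varepsilon,\operatorname{aco}\mathcal A_0)\lesssim\delta^{-2}\log(3/\varepsilon)$.

With $\delta=\varepsilon^{2/5}$, we obtain $H_p(3\varepsilon,\mathcal F_1)\lesssim\varepsilon^{-4/5-\alpha/5-\eta}$. Since $\alpha$, $\eta$ and $1/p$ can be arbitrarily small, (11) proves the theorem for $L=1$.

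*Step 2: the locally shallow class.* We show that, for $0<\eta<1/5$ and $0<\varepsilon\le h^2$,

$$
H(2\varepsilon,\mathcal V_h)\lesssim h^{-2/5}\varepsilon^{-4/5-\eta}.\tag{13}
$$

Since the $\chi_k$ form a partition of unity, it suffices to approximate each $\ell_k$ and each $\mu_kg_k$ in (3) to within $\varepsilon$.

Put $m_k=\lceil\mu_k/\varepsilon\rceil$. Then $\mu_kg_k\in\varepsilon m_k\mathcal F_1$, and $\sum_km_k\le1/\varepsilon+4h^{-2}\le5/\varepsilon$. Specifying the integers $m_k$ and approximating the affine functions costs entropy $O(h^{-2}\log(3/\varepsilon))$. This is within the bound (13), because $\varepsilon\le h^2$.

Let $\beta=4/5+\eta$. By Step 1 and Hölder's inequality, the remaining entropy is at most a constant times

$$
\sum_km_k^\beta\lesssim h^{-2(1-\beta)}\varepsilon^{-\beta}\le h^{-2/5}\varepsilon^{-4/5-\eta}.
$$

This proves (13).

*Step 3: adding a layer.* Assume the theorem for $L$. Fix $t>t_L$ and put $\alpha=1-1/t$. Since $\sigma$ is 1-Lipschitz, the set $\mathcal A=\sigma(\mathcal F_L)$ satisfies $H(s,\mathcal A)\lesssim s^{-\alpha}$. By Lemma 1, it is contained in $\mathcal C-\mathcal C$.

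Let $\delta=h^2\ge\varepsilon$, and choose a net $\mathcal A_0$ as in Lemma 4. Decompose each $g\in\mathcal A_0$ as $V_g+E_g$ by Proposition 1. Because $\mathcal V_h$ is convex and symmetric,

$$
\operatorname{aco}\mathcal A_0\subset C_1\mathcal V_h+\operatorname{aco}\{E_g:g\in\mathcal A_0\}.
$$

We cover the first summand by (13), with $\varepsilon$ replaced by $\varepsilon/(4C_1)$. For the second we use Lemma 3 with $\rho=C_1\sqrt\delta$ and $\Lambda\lesssim\delta^{-\alpha}$. Its entropy at radius $\varepsilon/2$ is then $O(\delta^{(1-\alpha)/2}/\varepsilon)$. Lemma 4 now gives

$$
H_p(3\varepsilon,\mathcal F_{L+1})\lesssim\varepsilon^{-\eta}\big(\delta^{-1/5}\varepsilon^{-4/5}+\delta^{1/(2t)}\varepsilon^{-1}\big).
$$

Choose $1/h=\lfloor\varepsilon^{-t/(2t+5)}\rfloor$. Then $\delta\ge\varepsilon$, and $\delta$ is comparable to $\varepsilon^{2t/(2t+5)}$. Both terms in parentheses are of order $\varepsilon^{-1+1/(2t+5)}$.

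Finally, take $t$ close to $t_L$, $\eta$ small and $p$ large, and apply (11). This proves the theorem for $L+1$. $\square$

### C. Proofs of Lemma 2, Proposition 2 and Theorem 2

**Proof of Lemma 2.** For $\varphi\in H^2(-3,3)$ and $|t|\le3$, Taylor's formula reads

$$
\varphi(t)=\varphi(-3)+\varphi'(-3)\,\sigma(t+3)+\int_{-3}^3\varphi''(b)\,\sigma(t-b)\,db.
$$

It follows that, for $L\ge0$ and $g\in\mathcal W_L$ with $|g|\le3$,

$$
\|\varphi\circ g\|_{\mathcal W_{L+1}}\le C\big(1+\|g\|_{\mathcal W_L}\big)\|\varphi\|_{H^2(-3,3)}\tag{14}
$$

with an absolute constant. Apply this with $\varphi(t)=t^3$ to the identity

$$
24\,g_1g_2g_3=\sum_{a,b\in\{\pm1\}}ab\,(g_1+ag_2+bg_3)^3.\qquad\square
$$

The next lemma is a dual form of Khintchine's inequality. It allows all cubes to use the same univariate profiles.

**Lemma 5:** Let $a,b$ be independent uniform sign vectors in $\{\pm1\}^R$. For each matrix $c\in[-1,1]^{R\times R}$, there is a function $\gamma(a,b)$ with values in $[-1,1]$ such that

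$$
c_{ij}=3R\,\mathbb E[\gamma(a,b)a_ib_j]\qquad\text{for all }i,j.
$$

*Proof.* The set $\mathcal K=\{\mathbb E[\gamma\,ab^\top]:|\gamma|\le1\}$ is compact and convex. Its support function at a matrix $z$ is $\mathbb E|X|$, where $X=a^\top zb$.

We have $\mathbb EX^2=\|z\|_F^2$. Let $z_i$ be the rows of $z$. Using $\mathbb E(a\cdot v)^4\le3|v|^4$ twice, together with Minkowski's inequality, we get

$$
\mathbb EX^4\le3\,\mathbb E\Big(\sum_i(z_i\cdot b)^2\Big)^2\le9\|z\|_F^4.
$$

Hölder's inequality then gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\|z\|_F/3$ for $z\neq0$. Hence $\langle c,z\rangle\le R\|z\|_F\le3R\,\mathbb E|X|$ for all $z$. This means that $c\in3R\,\mathcal K$. $\square$

**Proof of Proposition 2.** Let $f\in\mathcal S_N$.

*Step 1: one hidden layer.* Discard the terms of $f$ that vanish on $\mathbb I^2$. The remaining function is supported in $[-4,5]^2$ and satisfies $\|f\|_{H^2(\mathbb R^2)}\lesssim N^2$ and $\|f\|_{H^3(\mathbb R^2)}\lesssim N^3$. By the Cauchy–Schwarz inequality,

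$$
\int_{\mathbb R^2}|\hat f(\zeta)|^2(1+|\zeta|)^5\,d\zeta\lesssim N^5.
$$

Put $\omega_\theta=(\cos\theta,\sin\theta)$. Fourier inversion in polar coordinates gives

$$
f(x)=\int_0^\pi\varphi_\theta(\omega_\theta\cdot x)\,d\theta,\qquad
\varphi_\theta(t)=\frac1{4\pi^2}\int_{\mathbb R}\hat f(\rho\omega_\theta)|\rho|e^{i\rho t}\,d\rho.
$$

The functions $\varphi_\theta$ are real. By Plancherel's theorem,

$$
\int_0^\pi\|\varphi_\theta\|_{H^2(\mathbb R)}^2\,d\theta\lesssim\int_{\mathbb R^2}|\hat f(\zeta)|^2|\zeta|(1+|\zeta|)^4\,d\zeta\lesssim N^5.
$$

Applying (14) with $L=0$ and integrating over $\theta$ yields $\|f\|_{\mathcal W_1}\lesssim N^{5/2}$.

*Step 2: separated cubes.* Write each index as $k=Rq+p$, with $q\in\mathbb Z^2$ and $p\in\{0,\dots,R-1\}^2$. Put $n=N/R\ge1$. Since $R\ge3$, all terms of $f$ with a given $q$ are supported in the cube

$$
A_q=\{x:nx\in q+[0,2]^2\}.
$$

Split $f$ into 25 functions $f_e$ according to the residue $e$ of $q$ modulo 5 in each coordinate. It suffices to bound the norm of one $f_e$.

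For each $q\equiv e$, apply Lemma 5 to the matrix $(c_{Rq+p})_p$, and call the resulting function $\gamma_q$. Define the gate

$$
\Gamma_{a,b}(x)=\sum_{q\equiv e}\gamma_q(a,b)\sum_{j\in q+\{-3,\dots,1\}^2}B(nx_1-j_1)B(nx_2-j_2).
$$

The index sets of the inner sums are disjoint. Hence $\Gamma_{a,b}\in\mathcal S_n$ and $|\Gamma_{a,b}|\le1$. The inner sum for $q$ contains every coarse B-spline that is nonzero on $A_q$. Therefore

$$
\Gamma_{a,b}=\gamma_q(a,b)\quad\text{on }A_q.\tag{15}
$$

*Step 3: shared profiles.* For $i=1,2$, define

$$
P_{i,a}(t)=\sum_{l\equiv e_i\ (\mathrm{mod}\ 5)}\ \sum_{s=0}^{R-1}a_s\,B(Nt-Rl-s).
$$

We have $|P_{i,a}|\le1$ and $\|P_{i,a}\|_{H^2(-3,3)}\lesssim N^2$. By (14) and (1), the function $x\mapsto P_{i,a}(x_i)$ has $\mathcal W_L$ norm $O(N^2)$.

The product $P_{1,a}(x_1)P_{2,b}(x_2)$ is the spline with coefficient $a_{p_1}b_{p_2}$ at each index $Rq+p$ with $q\equiv e$, and coefficient zero elsewhere. By (15), multiplication by the gate multiplies that coefficient by $\gamma_q(a,b)$. Lemma 5 thus gives the exact identity

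$$
f_e(x)=3R\,\mathbb E\big[\Gamma_{a,b}(x)P_{1,a}(x_1)P_{2,b}(x_2)\big].
$$

By Lemma 2, each product has $\mathcal W_{L+1}$ norm $O(M_L(n)+N^2)$. This proves (4). $\square$

**Proof of Theorem 2.** We first show by induction that

$$
M_L(N)\lesssim N^{\overline r_L}\qquad(N\ge1).\tag{16}
$$

The case $L=1$ is part of Proposition 2. Assume (16) for $L$, and take $R=\lceil N^{1-2/\overline r_L}\rceil$. For large $N$ we have $3\le R\le N$ and $(N/R)^{\overline r_L}\le N^2$. By (4),

$$
M_{L+1}(N)\lesssim RN^2\lesssim N^{3-2/\overline r_L}=N^{\overline r_{L+1}}.
$$

Bounded values of $N$ are covered by (1).

We now use the cubic spline expansion of DeVore and Popov [28]. For $2<r<3$, every $f\in Lip^r$ is a uniformly convergent sum $\sum_{j\ge0}f_j$ on $\mathbb I^2$, with

$$
f_j\in C_r\|f\|_{Lip^r}\,2^{-jr}\mathcal S_{2^j}.
$$

By (16), $\|f\|_{\mathcal W_L}\lesssim\|f\|_{Lip^r}\sum_j2^{-j(r-\overline r_L)}$. The series converges because $r>\overline r_L$. $\square$

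### D. Proofs of Theorem 3 and the corollaries

**Proof of Theorem 3.** Adding unused variables does not increase the path norm. Neither does fixing $x_3,\dots,x_d$ at values in $[0,1]$. Moreover, if $\|f_\xi-g\|_{L^1(\mathbb I^d)}\le\varepsilon$, then the same bound holds on some two-dimensional slice. We may therefore assume $d=2$.

(i) Within each level of (5), the supports are disjoint. Level $j$ has second derivatives of size $O(2^{-j(r-2)})$ and third derivatives of size $O(2^{j(3-r)})$. The series therefore converges in $C^2$, and

$$
|D^2f_\xi(x)-D^2f_\xi(y)|\lesssim\sum_j\min\{2^{-j(r-2)},\,2^{j(3-r)}|x-y|\}\lesssim|x-y|^{r-2}.
$$

Thus $f_\xi\in Lip^r$ for every $2<r<3$. Theorem 2 gives (i).

(ii) Since $r(1+\kappa)<\underline r_L$, we can choose $\alpha>2/\underline r_L$ with $r(1+\kappa)\alpha<2$. Put

$$
\varepsilon_j=\tfrac18\|\phi\|_{L^1}2^{-jr},\qquad K_j=\varepsilon_{j+1}^{-\kappa}.
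$$

Fix $j$, a function $g$, and all signs outside level $j$. Two choices of the $4^j$ remaining signs that differ in $D$ places give functions at $L^1$ distance $16\,\varepsilon_j4^{-j}D$. If both functions are within $2\varepsilon_j$ of $g$, then $D\le4^j/4$.

All choices within $2\varepsilon_j$ of $g$ thus lie in one Hamming ball of radius $4^j/4$. By Hoeffding's inequality,

$$
\mathbb P\big(\|f_\xi-g\|_{L^1}\le2\varepsilon_j\big)\le\exp(-4^j/8).
$$

By Theorem 1, $K_j\mathcal B_L$ has a uniform $\varepsilon_j$-net whose cardinality has logarithm

$$
O\big((K_j/\varepsilon_j)^\alpha\big)=O\big(2^{jr(1+\kappa)\alpha}\big)=o(4^j).
$$

A union bound shows that, for large $j$, the function $f_\xi$ is within $L^1$ distance $\varepsilon_j$ of $K_j\mathcal B_L$ with probability at most $\exp(-4^j/16)$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$.

Fix such a $\xi$. For small $\varepsilon$, choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. Every $g\in\mathcal W_L$ with $\|f_\xi-g\|_{L^1}\le\varepsilon$ then satisfies $\|g\|_{\mathcal W_L}>K_j\ge\varepsilon^{-\kappa}$. This proves (ii).

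By (2), some $r$ satisfies the hypotheses of both parts. Hence $\mathcal W_L\ne\mathcal W_{L+1}$. $\square$

**The case $d=1$.** On $[0,1]$, each $u\in\mathcal C$ has the form

$$
u(x)=u(0)+u'(0+)\sigma(x)+\sum_ic_i\sigma(x-b_i),
$$

with $b_i\in(0,1)$, $c_i\ge0$ and $\sum_ic_i\le2$. Thus $\|u\|_{\mathcal W_1}\le6$. Lemma 1 gives $\mathcal B_L\subset12\mathcal B_1$, and with (1) this shows $\mathcal W_L=\mathcal W_1$ for all $L\ge1$.

**Proof of Corollary 1.** By Theorem 2, the inclusion holds when $2+\eta>\overline r_L$. It fails when $2+\eta<\underline r_L$, because with $r=2+\eta$ the function $f_\xi$ belongs to $Lip^r$ and almost surely not to $\mathcal W_L$. Solving these two inequalities for $L$ gives the claim. $\square$

**Proof of Corollary 2.** Theorem 1 gives the upper bound on $\alpha_L$. For a uniformly bounded class $\mathcal K$ in this regression model, the minimax squared risk is at most $C\inf_{\varepsilon>0}\{\varepsilon^2+(1+H(\varepsilon,\mathcal K))/m\}$ [30]. Theorem 1 with $\alpha=2/r'$ therefore gives the upper bound on $\mathcal R_m(L)$.

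By Theorem 2, $\mathcal B_L$ contains a ball of $Lip^{r''}$ of positive radius. Such a ball has entropy of order $\varepsilon^{-2/r''}$ [29] and minimax squared risk of order $m^{-r''/(r''+1)}$ [31]. This gives the lower bound on the risk. Letting $r''$ decrease to $\overline r_L$ gives $\alpha_L\ge2/\overline r_L$.

The comparisons between depths $L$ and $L+1$ follow from $\overline r_{L+1}<\underline r_L$. $\square$
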